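# Online Gaussian Process Regression with Hellinger Consistency at the Optimal Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process can be run on an unending stream by conditioning on a bounded dictionary of past observations. Koppel, Pradhan and Rajawat maintain such a dictionary under a Hellinger budget $\epsilon$. Their main theorems assert that successive posteriors become $\epsilon$-close under a non-expansiveness assumption, and that $O(\epsilon^{-p})$ observations are kept in dimension $p$. We give a one-pass algorithm that needs no such assumption and is close to the truth. Almost surely its dictionary stops changing, and its predictive distribution is then within $\epsilon$ of the true one at every input. We also determine the best possible tradeoff. For every continuous kernel of infinite rank, and regression functions in a ball of its Hilbert space, the least radius attainable with $M$ observations is asymptotically one quarter of the minimax posterior variance of an $M$-point design. For the Gaussian kernel the optimal dictionary size is

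$$\frac{1+o(1)}{4\,p!\,\epsilon}\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^p .$$

For Matérn kernels and Hölder regression functions we obtain matching upper and lower bounds for rules that make polynomially many errors.

## 1 Introduction

The exact Gaussian process (GP) posterior depends on every observation seen so far (Rasmussen and Williams 2006), so it cannot be maintained indefinitely. The simplest remedy is to keep a *dictionary* of observations and report the ordinary posterior given that dictionary. The size of the dictionary is called the *model order*. We ask how large it must be for the reported distribution to be accurate.

Koppel et al. (2020) studied this question in the Hellinger metric. Their algorithm, POG, prunes the dictionary while the prediction at the current input moves by at most $\epsilon$. Their Theorem 1 concerns *stationarity*, meaning that consecutive posteriors approach each other, and it rests on an assumed comparison between compressed and uncompressed updates. Their Theorem 2 gives model order $O(\epsilon^{-p})$. Stationarity does not imply accuracy, since a rule that ignores the data is stationary. It also leaves open how many observations accuracy requires.

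**Table 1.** Guarantees for compressed GP and kernel regression.

| Reference | Representation | Online | Guarantee | Size |
|---|---|---|---|---|
| Burt et al. (2020), Nieman et al. (2022) | inducing variables | no | KL error, contraction | grows with the sample |
| Ohn (2026) | inducing variables | yes | predictive regret | grows with the horizon |
| Gong et al. (2024) | observations | no | risk of the mean | grows with the sample |
| Koppel et al. (2020) | observations | yes | stationarity | $O(\epsilon^{-p})$ |
| This work | observations | yes | uniform Hellinger error, almost surely | bounded, with matching lower bounds |

Our starting point is that a posterior variance $v$ costs only about $v/4$ in Hellinger distance, whereas noise in the labels usually costs order $\sqrt v$. We show that the second cost can be removed by choosing which labels to keep. Our contributions are to:

- develop an algorithm that admits an observation when its label overshoots a pilot estimate, and deletes by volume sampling (Section 3);
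- prove almost sure uniform consistency under diminishing budgets, and consistency to within $\epsilon$ under a constant budget, with a pilot that stores four numbers (Theorem 1);
- identify the optimal Hellinger radius, with its leading constant, for every continuous kernel of infinite rank (Theorem 2);
- bound the expected number of inaccurate predictions over the whole stream, at the optimal model order, for Gaussian and Matérn kernels (Theorem 3).

**Context.** Online dictionaries go back to Csató and Opper (2002) and Engel et al. (2004), and Pescador-Barrios et al. (2024) study how to adjust their size. The strongest guarantees for sparse GPs concern inducing variables, both offline (Burt et al. 2020; Nieman et al. 2022) and online (Ohn 2026). Those methods report a posterior built from statistics of all the data. They can be smaller than any dictionary of unaltered observations, and our lower bounds do not apply to them.

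It is known that a well-chosen subset can be far more accurate than a random one. This appears in super-teaching (Ma et al. 2018; Barak-Pelleg and Berend 2026), online thinning (Dwivedi et al. 2019), limited data retention (Immorlica et al. 2024) and supervised kernel thinning (Gong et al. 2024). The last two are closest to this work. Immorlica et al. treat finite-dimensional point estimation from a stream, and Gong et al. treat offline kernel ridge regression with a retuned penalty. Here the prior and likelihood are fixed, and the mean and variance must both be accurate at all inputs.

Several ingredients are borrowed. The deletion step is the regularized volume sampling of Dereziński and Warmuth (2018). Label-dependent acceptance against a pilot appears in Fithian and Hastie (2014), and steering a learner by its examples in Liu et al. (2017). Our Lyapunov function combines a recursive least-squares identity (Azoury and Warmuth 2001) with the information gain (Srinivas et al. 2010). Minimax-variance designs are classical (Kiefer and Wolfowitz 1960). For the sharp orders of the maximal effective dimension, see Janz et al. (2026).

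## 2 Gaussian Process Regression

We take the noise variance as known and rescale it to one.

**Assumption 1.** The inputs $x_t$ are i.i.d. from a law $P$ with support $\mathcal X=[0,1]^p$. The labels are $y_t=f_0(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the inputs. The function $f_0$ and the covariance kernel $\kappa$ are continuous.

Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$. Put $\kappa_x=\kappa(x,\cdot)$, $\bar\kappa=\max_x\kappa(x,x)$ and $b=1+\bar\kappa$. For a dictionary $D=\{(x_j,y_j)\}$ with Gram matrix $\mathbf K_D$, the posterior mean and variance under the centered GP prior are

$$\mu_D=A_D^{-1}\sum_jy_j\kappa_{x_j},\qquad v_D(x)=\langle\kappa_x,A_D^{-1}\kappa_x\rangle,\qquad A_D=I+\sum_j\kappa_{x_j}\otimes\kappa_{x_j}.$$

Equivalently, $\mu_D=\sum_j\alpha_j\kappa_{x_j}$ with $\boldsymbol\alpha=(I+\mathbf K_D)^{-1}\mathbf y_D$. The variance depends only on the *design*, that is, the list of inputs, with repetitions allowed.

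The predictive distribution at $x$ is $\mathcal N(\mu_D(x),1+v_D(x))$, and its population counterpart is $\mathcal N(f_0(x),1)$. Let $H_D(x)$ be their Hellinger distance, normalized to lie in $[0,1]$. With $w_D=\log(1+v_D)$,

$$H_D^2=1-\cosh(w_D/2)^{-1/2}\exp\left\{-\frac{(\mu_D-f_0)^2}{8+4v_D}\right\}.$$

Since $\cosh a\le e^{a^2/2}$, we have

$$H_D\le|\mu_D-f_0|+w_D/4. \tag{1}$$

Conversely, $H_D(x)\le\epsilon$ forces both factors in the formula to be at least $1-\epsilon^2$. For small $\epsilon$ this gives

$$v_D(x)\le4\epsilon+O(\epsilon^2),\qquad|\mu_D(x)-f_0(x)|\le3\epsilon. \tag{2}$$

Two quantities measure the complexity of the kernel:

$$d_M=\max_{|D|\le M}\operatorname{tr}\big[\mathbf K_D(I+\mathbf K_D)^{-1}\big],\qquad v_M^*=\min_{|D|\le M}\max_{x\in\mathcal X}v_D(x).$$

Our examples are the Gaussian kernel $\bar\kappa\exp(-|x-x'|^2/2l^2)$ and the Matérn kernel of order $\nu>0$. The latter is $k(x-x')$, where $\hat k(\omega)\propto(l^{-2}+|\omega|^2)^{-s}$ and $s=\nu+p/2$. Its space $\mathcal H$ is the Sobolev space $H^s(\mathcal X)$, with an equivalent norm. We write $L(z)=\log z/\log\log z$, and $Z$ denotes a standard normal variable.

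## 3 Online Gaussian Processes

A *selection rule of order $M$* produces dictionaries $D_t\subset\{(x_i,y_i)\}_{i\le t}$ with $|D_t|\le M$, without using future data. It may be randomized. POG with bounded model order is an example. The error in round $t$ is $H_t=H_{D_{t-1}}(x_t)$. Our lower bounds allow the rule unlimited side memory and access to all past data. Our algorithms never revisit a discarded observation.

### 3.1 Steering the Posterior Distributions

A *pilot* sees the past and $x_t$, and then either abstains or announces a guess $g_t$ of $f_0(x_t)$. Rounds with a guess are *active*.

**Algorithm 1 (Overshoot selection).** The parameters are a capacity $M\ge2$, a budget $\epsilon$, an overshoot $u>0$ and a tolerance $\eta>0$. Start with $D=\emptyset$. In each active round:

1. Compute $S_t=|g_t-\mu_D(x_t)|+w_D(x_t)/4$. Raise an *alarm* if $S_t>\epsilon-\eta$.
2. Let $\varsigma\in\{-1,1\}$ be the sign of $g_t-\mu_D(x_t)$, with $\varsigma=1$ at zero. If there is an alarm and $u\le\varsigma(y_t-g_t)\le2u$, insert $(x_t,y_t)$.
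3. If now $|D|=M$, delete one element, choosing $j$ with probability proportional to $1-v_D(x_j)$.

An admitted label lies on the far side of the pilot from the current mean. It therefore makes progress proportional to the error of the mean. A typical label makes progress proportional only to the square of that error.

We use two pilots.

**Sweep pilot.** In sweep $j=1,2,\dots$, divide $\mathcal X$ into $j^p$ equal cubes and visit them in order. For each cube, average the labels of the next $j$ inputs that fall in it. Announce this average at the following input in that cube, and move on. Abstain in all other rounds.

**Polynomial pilot.** Fix a partition into equal cubes, a degree $n$ and a bound on $\|f_0\|_\infty$. Announce the least-squares polynomial fit of total degree at most $n$ to the past data in the cube containing $x_t$, clipped at that bound. Break ties in any fixed way.

To reach the optimal constant for every kernel, we reserve part of the dictionary for observations near a prescribed design.

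**Algorithm 2 (Anchored selection).** Fix nonempty relatively open sets $U_1,\dots,U_{M_0}\subset\mathcal X$, a tolerance $\tau$ and parameters $(M_1,\epsilon,u,\eta)$. Keep one initially empty *anchor* slot per set. In each active round:

1. Call slot $j$ *stale* if $x_t\in U_j$ and the slot either is empty or has a label differing from $g_t$ by more than $3\tau$.
2. If some slot is stale and $|y_t-g_t|\le\tau$, write $(x_t,y_t)$ into the first stale slot and discard all non-anchors.
3. Otherwise perform a round of Algorithm 1, computing $\mu_D$ and $v_D$ from the whole dictionary. Only non-anchors count toward the capacity $M_1$, and only they may be deleted.

### 3.2 Computational Effort

The deletion weights $1-v_D(x_j)$ are the diagonal entries of $(I+\mathbf K_D)^{-1}$. Block updates of this inverse implement a round of Algorithm 1 in $O(M^2)$ operations and $O(M)$ kernel evaluations. The sweep pilot stores three counters and a running sum. A polynomial pilot with $K$ cubes and $r$ coefficients per cube stores $O(Kr^2)$ numbers, which is $o(M)$ in all our applications. The sets in Algorithm 2 are chosen before any data arrive.

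## 4 Balancing Consistency and Parsimony

**Definition 1.** A rule is *$\epsilon$-consistent* if $\mathbb P(H_t>\epsilon)\to0$. It is *strongly $\epsilon$-consistent* if, almost surely, $D_t$ eventually equals some $D_\infty$ with $\max_xH_{D_\infty}(x)\le\epsilon$.

The strong property implies the weak one. It also implies exact stationarity: at any common test input, consecutive posteriors eventually coincide.

Call $(M,\epsilon,u,\eta)$ *admissible* if $\eta\le\min\{u,1/(1+u)\}$ and some $f\in\mathcal H$ satisfies

$$\|f-f_0\|_\infty\le\eta,\qquad R:=\frac{(\frac14+6bu)d_M+b\|f\|^2/(2u)}{M-d_M}\le\epsilon-10b^2\eta. \tag{3}$$

The algorithm does not use $f$. Since $d_M/M\to0$ (Lemma 3), admissible parameters exist for every $\epsilon$ whenever $f_0$ is a uniform limit of elements of $\mathcal H$. For Gaussian and Matérn kernels this covers all continuous functions.

Our upper bounds rest on the following lemma. Let $\delta_t=|g_t-f_0(x_t)|$, and put

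$$\mathcal E_k=\mathbb E\sum_{t\text{ active}}\delta_t^k\,\mathbf 1\{\delta_t>\eta\},\qquad q=\mathbb P(u\le Z\le2u).$$

Note that $\mathcal E_1\le\mathcal E_2/\eta$.

**Lemma 1.** *Run Algorithm 1 with admissible parameters and any pilot with $\mathcal E_2<\infty$. The expected number of active rounds that have an alarm or have $H_t>\epsilon$ is at most*

$$\frac C\eta\left[\mathcal E_1+\frac{\epsilon M\log M+(u+1/u)\,\mathcal E_2}{q}\right], \tag{4}$$

*where $C$ depends only on $b$. This remains true for adaptively chosen inputs, provided $\xi_t$ is standard normal and independent of the past, $x_t$ and $g_t$.*

*Proof.* See Appendix A.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with the sweep pilot has the following properties.*

*(i) Diminishing budget. Take admissible parameters with $\epsilon_i\to0$ and use them in successive phases, restarting the dictionary but not the pilot. End phase $i$ after the first sweep that raises no alarm and on whose cubes $\mu_D$ and $v_D$ oscillate by at most $\epsilon_i$. Predict with the resulting dictionary $D^{(i)}$ during the next phase. Almost surely every phase ends, and $\max_xH_{D^{(i)}}(x)\to0$.*

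*(ii) Constant budget. With fixed admissible parameters, the algorithm has order $M$ and is strongly $\epsilon$-consistent.*

*Proof.* See Appendix B.

We next ask how small the radius can be. Fix $B>0$. Let $\epsilon^*(M)$ be the infimum of those $\epsilon$ for which some rule of order $M$ is $\epsilon$-consistent whenever $\|f_0\|\le B$. Let $M^*(\epsilon)$ be the least order of such a rule for a given $\epsilon$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal H$ be infinite-dimensional.*

*(i) As $M\to\infty$,*

$$\epsilon^*(M)=(1+o(1))\,\frac{v_M^*}{4}.$$

*Algorithm 2 with the sweep pilot attains this radius with strong consistency. Algorithm 1 attains $(1+o(1))d_M/(4M)$, which is at most $2+o(1)$ times as large. The lower bound holds for every single $f_0$, even if the rule knows it.*

*(ii) For the Gaussian kernel, as $\epsilon\to0$,*

$$M^*(\epsilon)=(1+o(1))\,\frac{L(1/\epsilon)^p}{4\,p!\,\epsilon}.$$

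*(iii) If $f_0\not\equiv0$ and $\epsilon$ is small enough, an $\epsilon$-consistent rule that selects without looking at the labels has order at least $1/(400\epsilon^2)$.*

*Proof.* See Appendix C.

Thus label noise costs nothing to first order, and using the labels is necessary for this. For the Gaussian kernel the exponent $p$ of Koppel et al. falls to $1$, up to logarithms, under a stronger guarantee. Since $Mv_M^*\to\infty$ by Lemma 3, part (i) also shows that for $p=1$ no consistent rule has order $O(\epsilon^{-p})$.

The sweep pilot uses little memory but is slow. The polynomial pilot gives fast convergence, which we measure by the expected total number of errors,

$$N_\epsilon=\mathbb E\,\#\{t\ge1:H_t>\epsilon\}.$$

**Theorem 3.** *Let Assumption 1 hold, and let $P$ have a density bounded above and away from zero. Fix $\theta\in(0,1]$. The following hold for small $\epsilon$, with constants independent of $\epsilon$ and $f_0$.*

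*(i) For the Gaussian kernel and $\|f_0\|\le B$, Algorithm 1 can be made strongly $\epsilon$-consistent with*

$$M\le(1+\theta+o(1))M^*(\epsilon),\qquad N_\epsilon\le C\epsilon^{-2}L(1/\epsilon)^p.$$

*(ii) For the Matérn kernel and the Hölder ball $\|f_0\|_{C^\beta}\le B$, with $\beta>0$, put*

$$M_\epsilon=\max\left\{\epsilon^{-1-p/(2\nu)},\ \frac{\epsilon^{\,1-(2\nu+p)/\beta}}{\sqrt{\log(1/\epsilon)}}\right\}.$$

*Algorithm 1 can be made strongly $\epsilon$-consistent with*

$$M\le CM_\epsilon,\qquad N_\epsilon\le C\big(\epsilon^{-2-p/\beta}+\epsilon^{-\theta}M_\epsilon\big).$$

*(iii) In the setting of (ii), for every $A>0$, any rule with $N_\epsilon\le\epsilon^{-A}$ throughout the ball has order at least $c_AM_\epsilon$, where $c_A>0$.*

*Proof.* See Appendix D.

When the prior matches the truth, $\beta=\nu$, the optimal order is $\epsilon^{-1-p/\nu}/\sqrt{\log(1/\epsilon)}$ and $N_\epsilon=O(\epsilon^{-2-p/\nu})$. The latter is the sample size at which the minimax estimation error reaches $\epsilon$ (Stone 1982).

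## 5 Conclusion

A bounded dictionary of unaltered observations supports almost sure uniform Hellinger accuracy. For regression functions in the kernel's Hilbert space, the best radius is determined to first order by a minimax design problem. For rough regression functions, the size of the available noise imposes a second constraint.

These results concern new selection rules, and we make no claim that POG itself is consistent. They require known noise variance, and the choice of parameters uses a regularity bound on $f_0$. The work is theoretical and includes no experiments. Adaptation to unknown regularity, and a fast version of Algorithm 2 for general kernels, remain open.

## Appendix A: Technical Lemmas

Fix $f$ as in (3). For $\psi\in\mathcal H$, let $F_D(\psi)=\|\psi\|^2+\sum_j(y_j-\psi(x_j))^2$. Its minimum $J(D)$ is attained at $\mu_D$, and

$$F_D(\psi)-J(D)=\langle\psi-\mu_D,A_D(\psi-\mu_D)\rangle. \tag{5}$$

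With $e_j=y_j-f(x_j)$, define

$$W(D)=F_D(f)-J(D)+\bar\kappa\sum_j(e_j^2-8u^2)_+,\qquad G(D)=\log\det(I+\mathbf K_D).$$

The Lyapunov function is

$$\Phi(D)=\frac b{2u}W(D)-\Big(\frac14+2bu\Big)G(D).$$

**Lemma 2.** *(a) With $\delta'=|g_t-f(x_t)|$, an insertion changes $\Phi$ by at most $-S_t+2b\delta'+b^2\delta'^2/u$.*

*(b) A deletion changes $\Phi$ by at most $R$ in expectation.*

*Proof.* Let $D^+=D\cup\{(x,y)\}$, $v=v_D(x)$ and $w=w_D(x)$. By (5) and the rank-one update formulas,

$$\begin{aligned}J(D^+)-J(D)&=\frac{(y-\mu_D(x))^2}{1+v},&\qquad G(D^+)-G(D)&=w,\\ y-\mu_{D^+}(x)&=\frac{y-\mu_D(x)}{1+v},&1-v_{D^+}(x)&=\frac1{1+v}.\end{aligned} \tag{6}$$

(a) Put $m=|g_t-\mu_D(x_t)|$ and $z=\varsigma(y_t-g_t)\in[u,2u]$. Then $|y_t-\mu_D(x_t)|=z+m$ and $|y_t-f(x_t)|\le z+\delta'$. Since $v/(1+v)\le w$ and $1+v\le b$, the change in $F_D(f)-J(D)$ is at most

$$(z+\delta')^2-\frac{(z+m)^2}{1+v}\le4u^2w+4u\delta'+\delta'^2-\frac{2um}b.$$

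Also $(z+\delta')^2\le8u^2+2\delta'^2$, so the last term of $W$ grows by at most $2\bar\kappa\delta'^2$. Multiply by $b/(2u)$, subtract $(\frac14+2bu)w$, and use $1+2\bar\kappa\le2b$ and $S_t=m+w/4$.

(b) Let $|D|=M$, and let $D_{-j}$ omit element $j$. Put $h_j=v_D(x_j)$, $\alpha_j=y_j-\mu_D(x_j)$ and $d=\sum_jh_j\le d_M$. Applying (6) to $D_{-j}$ gives

$$J(D)-J(D_{-j})=\frac{\alpha_j^2}{1-h_j},\qquad G(D)-G(D_{-j})=-\log(1-h_j),\qquad h_j\le\bar\kappa(1-h_j).$$

Moreover $\sum_j\alpha_j^2\le J(D)\le\|f\|^2+\sum_je_j^2$. Therefore

$$\begin{aligned}\sum_j(1-h_j)\,[W(D_{-j})-W(D)]&=\sum_j\Big[\alpha_j^2-e_j^2+h_je_j^2-\bar\kappa(1-h_j)(e_j^2-8u^2)_+\Big]\\&\le\|f\|^2+8u^2d.\end{aligned}$$

Since $-(1-h)\log(1-h)\le h$, we also have $\sum_j(1-h_j)[G(D)-G(D_{-j})]\le d$. The weights sum to $M-d$. Combining the two bounds gives the expression for $R$ with $d$ in place of $d_M$, and that expression increases with $d$. ∎

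The inequality $h_j\le\bar\kappa(1-h_j)$ also gives

$$d_M\le M\bar\kappa/b,\qquad M-d_M\ge M/b. \tag{7}$$

**Proof of Lemma 1.** Let $\bar\delta_t=\delta_t\mathbf 1\{\delta_t>\eta\}$ and $\pi_t=4b^2(\bar\delta_t+\bar\delta_t^2/u)$. Because $\delta'\le\delta_t+\eta$ and $\eta\le u$,

$$2b\delta'+b^2\delta'^2/u\le8b^2\eta+\pi_t.$$

By Lemma 2 and (3), an insertion together with any ensuing deletion changes $\Phi$ in expectation by at most

$$-(\epsilon-\eta)+8b^2\eta+\pi_t+R\le-\eta+\pi_t. \tag{8}$$

The eigenvalues $\lambda$ of $\mathbf K_D$ are at most $M\bar\kappa$, and $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+\lambda))$. Hence $G\le d_M(1+\log(bM))$. As $W\ge0$ and $W(\emptyset)=\|f\|^2$, condition (3) yields

$$\Phi(\emptyset)-\inf_{|D|\le M}\Phi(D)\le\Gamma:=\epsilon M(1+\log(bM)).$$

In an alarm round, let $q_t$ be the conditional probability of insertion before $y_t$ is seen. The alarm, $q_t$ and $\pi_t$ are all determined at that moment. Summing (8) up to a finite horizon and then using monotone convergence gives

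$$\eta\,\mathbb E\sum_{\text{alarms}}q_t\le\Gamma+\mathbb E\sum_{\text{alarms}}q_t\pi_t. \tag{9}$$

With $\varphi$ the standard normal density, $q_t=\int_u^{2u}\varphi(z\pm\delta_t)\,dz$ for one choice of sign. If $\delta_t\le1/(1+u)$, then $2u\delta_t+\delta_t^2/2\le2$, so $e^{-2}q\le q_t\le e^2q$. Otherwise $q_t\bar\delta_t\le(1+u)\bar\delta_t^2$. Thus

$$\mathbb E\sum_{\text{alarms}}q_t\pi_t\le4b^2\big[e^2q\,\mathcal E_1+(1+u+1/u)\mathcal E_2\big]. \tag{10}$$

The expected number of active rounds with $\delta_t>\eta$ is at most $\mathcal E_1/\eta$. In any other active round, (1) gives $H_t\le S_t+\eta$, so $H_t>\epsilon$ forces an alarm. Every alarm in such a round has $q_t\ge e^{-2}q$. Now (9) and (10) give (4). ∎

**Lemma 3.** *(a) For all $M$ and $m$, we have $v_M^*\ge d_m/(M+m)$. Also $v_M^*\to0$ and $d_M/M\to0$. If $\dim\mathcal H=\infty$, then $d_M\to\infty$.*

*(b) If $r$ is a positive integer and $\varrho=(r^{-1/2}+\sqrt{v_M^*})^2<1$, then $v^*_{M-\lceil M/r\rceil}\le v_M^*/(1-\varrho)$.*

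*Proof.* (a) Let $T=A_D-I$ and $T'=A_{D'}-I$ for designs of sizes at most $M$ and $m$. Then

$$\begin{aligned}(M+m)\max_xv_D(x)&\ge\operatorname{tr}[(T+T')(I+T)^{-1}]\\&\ge\operatorname{tr}[(T+T')(I+T+T')^{-1}]\ \ge\ \operatorname{tr}[T'(I+T')^{-1}].\end{aligned}$$

The nonzero eigenvalues of $T'$ are those of $\mathbf K_{D'}$, so maximizing over $D'$ proves the first claim. Next, $A_D\succeq I$ gives

$$\big|\sqrt{v_D(x)}-\sqrt{v_D(x')}\big|\le\|\kappa_x-\kappa_{x'}\|. \tag{11}$$

A point repeated $n$ times has variance at most $1/n$. Repeating the points of a fine net therefore shows that $v_M^*\to0$, and $d_M/M\le2v_M^*$. Finally, repeating $n$ points with a nonsingular Gram matrix shows that $\lim_Md_M\ge n$.

(b) We use Corollary 1.5 of Marcus et al. (2015): finitely many vectors with $\sum_ja_j\otimes a_j=I$ and $\|a_j\|^2\le\delta$ can be split into $r$ parts, each with $\|\sum a_j\otimes a_j\|\le(r^{-1/2}+\sqrt\delta)^2$. Padding with short vectors extends this to $\sum_ja_j\otimes a_j\preceq I$.

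Apply it, within their span, to the vectors $a_j=A_D^{-1/2}\kappa_{x_j}$ of an optimal $M$-point design, with $\delta=v_M^*$. Some part contains at least $\lceil M/r\rceil$ design points. Removing them leaves an operator that is at least $(1-\varrho)A_D$. ∎

**Lemma 4.** *For the Gaussian kernel, $d_M\sim L(M)^p/p!$. For the Matérn kernel, $d_M\le CM^{p/(2\nu+p)}$ and $v_M^*\ge cM^{-2\nu/(2\nu+p)}$.*

*Proof.* Given a finite-dimensional subspace $E\subset\mathcal H$, split the Gram matrix into its parts from $E$ and $E^\perp$. Weyl's inequality gives

$$d_M\le\dim E+M\max_x\operatorname{dist}^2(\kappa_x,E). \tag{12}$$

*Gaussian kernel.* The functions $\sqrt{\bar\kappa}\,e^{-|x|^2/2l^2}x^\gamma/(l^{|\gamma|}\sqrt{\gamma!})$, indexed by multi-indices $\gamma$, form an orthonormal basis of $\mathcal H$ (Steinwart et al. 2006). Let $E_n$ be the span of those with $|\gamma|\le n$. Its dimension is $\binom{n+p}p\sim n^p/p!$. The Taylor remainder of the exponential gives $\operatorname{dist}^2(\kappa_x,E_n)\le C^n/n!$. For fixed $a>0$ and $n\sim aL(M)$, we have $n!\,C^{\pm n}=M^{a+o(1)}$. Taking $a>1$ in (12) and then letting $a\downarrow1$ proves the upper bound.

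For the lower bound take $a<1$, and repeat each point of the grid $\{0,1/n,\dots,1\}^p$ exactly $\lfloor M/(n+1)^p\rfloor$ times. The absolute coefficients of the $i$th univariate Lagrange polynomial sum to at most $2^nn^n/(i!(n-i)!)\le(4e)^n$. Interpolating the polynomial factor of $\psi\in E_n$ thus gives

$$\|\psi\|^2\le C^nn!\max_{\text{grid}}\psi^2.$$

Hence $\sum_j\psi(x_j)^2\ge M^{1-a-o(1)}\|\psi\|^2$ on $E_n$. By the min-max principle, at least $\dim E_n$ eigenvalues of the Gram matrix exceed $M^{1-a-o(1)}$. So $d_M\ge(1-o(1))\dim E_n$, and we let $a\uparrow1$.

*Matérn kernel.* If $E$ is spanned by the kernel sections on a grid of spacing $h$, then $\operatorname{dist}^2(\kappa_x,E)\le Ch^{2\nu}$ (Wu and Schaback 1993). Use (12) with $h\asymp M^{-1/(2\nu+p)}$.

For any $M$-point design, some cube of this grid contains at most $Mh^p$ points. Take a smooth bump $0\le\psi\le1$ supported inside that cube, with value $1$ at its center $x$ and $\|\psi\|^2\le Ch^{-2\nu}$. By Cauchy–Schwarz,

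$$1\le v_D(x)\langle\psi,A_D\psi\rangle\le v_D(x)\,(Ch^{-2\nu}+Mh^p).\qquad∎$$

**Lemma 5.** *Let the density of $P$ lie in $[c_P,C_P]$, with $c_P>0$. Consider a polynomial pilot with $K$ cubes and degree $n$, and put $r=\binom{n+p}p$ and $\Lambda=(C_P/c_P)(n+1)^{2p}$. Suppose that on each cube $f_0$ is uniformly within $\zeta$ of a polynomial of that degree, where $(1+\sqrt{2\Lambda})\zeta\le\eta/2$ and $\eta\le1$. Then*

$$\mathcal E_1\le CKr(\Lambda+1/\eta),\qquad\mathcal E_2\le CKr(\Lambda+\log(1/\eta)),$$

*where $C$ depends only on the clipping bound.*

*Proof.* Fix a cube. Let $\phi(x)\in\mathbb R^r$ list a polynomial basis that is orthonormal for the conditional law of the input. Expansion in tensor Legendre polynomials gives $|\phi(x)|^2\le\Lambda$.

By the matrix Chernoff inequality (Tropp 2012), the empirical second-moment matrix of $i$ such vectors is at least $I/2$, except with probability $re^{-i/(8\Lambda)}$. Because of clipping, these exceptional events, summed over $i\ge0$, contribute $O(r\Lambda)$ to either sum.

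Outside them, the error at the next input $x$ in the cube is at most $(1+\sqrt{2\Lambda})\zeta+|Y_i|$. Given the inputs, $Y_i$ is centered normal with variance at most $2|\phi(x)|^2/i$. So $\bar\delta\le2|Y_i|\mathbf 1\{2|Y_i|>\eta\}$. Put $X=\sqrt8\,|\phi(x)||Z|$, which has $\mathbb EX^2=8r$. The remaining contribution to $\mathcal E_k$ is at most

$$\mathbb E\sum_{1\le i<X^2/\eta^2}(X/\sqrt i)^k.$$

For $k=1$ this is at most $2\,\mathbb EX^2/\eta$. For $k=2$ it is at most $\mathbb E[X^2(1+\log_+(X^2/\eta^2))]\le Cr\log(e\Lambda/\eta)$. Sum over the cubes. ∎

## Appendix B: Proof of Theorem 1

Let $\omega$ be the modulus of continuity of $f_0$. In sweep $j$, a guess differs from $f_0$ anywhere on its cube by at most $\omega(\sqrt p/j)+|Z|/\sqrt j$, for some standard normal $Z$. There are $j^p$ guesses in that sweep. Gaussian tails give $\mathcal E_2<\infty$ for every $\eta>0$, and by Borel–Cantelli these errors tend to zero almost surely.

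**Part (i).** Apply Lemma 1 conditionally at the start of a phase. If the phase continued forever, it would have finitely many alarms, so its dictionary would become constant. By uniform continuity, the stopping condition would then be met. Hence every phase ends.

For any $x$, let $x_t$ be the active input in its cube during the last sweep of phase $i$. There was no alarm, so (1) gives

$$H_{D^{(i)}}(x)\le S_t+2\epsilon_i+|g_t-f_0(x)|\le3\epsilon_i+|g_t-f_0(x)|.$$

That sweep has index at least $i$, so the last term tends to zero uniformly in $x$.

**Part (ii).** By Lemma 1, almost surely only finitely many active rounds have an alarm or have $H_t>\epsilon$. Thus $D_t$ eventually equals some $D_\infty$, and $H_{D_\infty}(x_t)\le\epsilon$ in all late active rounds. These inputs meet every cube of every late sweep, so they are dense. Continuity of $H_{D_\infty}$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

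**Part (i), lower bound.** Let $v'<v_M^*$. By (11), for every design of size at most $M$, the set $\{v_D>v'\}$ contains a relative ball whose radius does not depend on the design. By compactness and full support, such balls have $P$-mass bounded away from zero. Since $x_t$ is independent of $D_{t-1}$, the probability that $v_{D_{t-1}}(x_t)>v'$ stays bounded away from zero. By (2), an $\epsilon$-consistent rule therefore satisfies

$$v_M^*\le4\epsilon+O(\epsilon^2), \tag{13}$$

whatever $f_0$ is. Since $v_M^*\to0$, the lower bound follows.

**Part (i), Algorithm 1.** Take $f=f_0$, $u=d_M^{-1/2}$ and $\eta=1/M$. By Lemma 3(a), condition (3) holds throughout the ball with $\epsilon=(1+o(1))d_M/(4M)$. Apply Theorem 1(ii), and recall that $d_M/M\le2v_M^*$.

**Part (i), Algorithm 2.** Set

$$r=\lceil d_M^{1/2}\rceil,\qquad M_1=\lceil M/r\rceil,\qquad M_0=M-M_1,\qquad v=v_{M_0}^*+1/M,\qquad\tau=M^{-1/2}.$$

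Lemma 3 gives $v=(1+o(1))v_M^*$. Choose the $U_j$ as neighborhoods of the points of an optimal $M_0$-point design. Make them so small that any design with one point from each has maximal variance at most $v$, and that $B\|\kappa_x-\kappa_{x'}\|\le\tau$ for $x,x'\in U_j$. Then $f_0$ oscillates by at most $\tau$ on each $U_j$.

Take $u=d_M^{-1/4}$, $\eta=1/M$ and

$$\epsilon=\Big(\frac14+12u\Big)v+\frac{2(B^2+25)}{uM_1}+40\eta.$$

The last two terms are $O(d_M^{3/4}/M)=o(v_M^*)$, so $\epsilon=(1+o(1))v_M^*/4$.

*The anchors settle.* Almost surely $\delta_t\le\tau/2$ in all late active rounds. An anchor written in such a round has its label within $\tau+\tau/2+\tau+\tau/2=3\tau$ of every later guess in $U_j$. It is never replaced, so there are finitely many anchor changes.

When a slot is stale and $\delta_t\le\tau/2$, an anchor changes with conditional probability at least $\mathbb P(|Z|\le\tau/2)$. By the conditional Borel–Cantelli lemma, only finitely many rounds have a stale slot. Each $U_j$ receives infinitely many active inputs. Hence the final anchors satisfy

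$$\text{all slots are filled, and }\ |y_j-f_0(x_j)|\le5\tau\ \text{ for all }j. \tag{14}$$

*The other observations correct the mean.* Let $D^0$ be a set of anchors satisfying (14). Conditioning on it gives the kernel $\kappa'(x,x')=\langle\kappa_x,A_{D^0}^{-1}\kappa_{x'}\rangle$, whose Hilbert space is $\mathcal H$ with squared norm $\langle\psi,A_{D^0}\psi\rangle$. Its diagonal is at most $v$, and $v\le1$ for large $M$. By (5), the squared norm of $f_0-\mu_{D^0}$ in this space is at most $F_{D^0}(f_0)\le B^2+25$.

Between anchor changes, Algorithm 2 is exactly Algorithm 1 for $\kappa'$, with $\mu_{D^0}$ subtracted from labels and guesses. Write $b'$ and $d'$ for the constants of $\kappa'$. Then $b'\le2$, and (7) gives

$$\frac{d'_{M_1}}{M_1-d'_{M_1}}\le v,\qquad M_1-d'_{M_1}\ge M_1/2.$$

So $(M_1,\epsilon,u,\eta)$ is admissible for this problem.

The time of the $i$th anchor change is a stopping time, and whether (14) then holds is determined at that time. Consider the continuation that ignores all later anchor changes. On the event (14), the proof of Theorem 1(ii), applied conditionally, shows that this continuation is strongly $\epsilon$-consistent. This holds almost surely for all $i$ at once. The actual run equals the continuation from its last anchor change, which proves (i).

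**Part (ii).** Combine (13) with Lemma 3(a) at $m=\lceil1/\epsilon\rceil$ and Lemma 4:

$$M\ge\frac{d_m}{4\epsilon+O(\epsilon^2)}-m=(1-o(1))\frac{L(1/\epsilon)^p}{4\,p!\,\epsilon}.$$

Conversely, fix $\theta\in(0,1]$ and take

$$M=\left\lceil\frac{(1+\theta)L(1/\epsilon)^p}{4\,p!\,\epsilon}\right\rceil,\qquad u=\frac\theta{96b},\qquad\eta=\frac{\theta\epsilon}{20b^2(1+\theta)}. \tag{15}$$

Since $L(M)\sim L(1/\epsilon)$, Lemma 4 gives $R=(1+\theta/4+o(1))\epsilon/(1+\theta)$ for $f=f_0$. These parameters are admissible for small $\epsilon$. Apply Theorem 1(ii) and let $\theta\downarrow0$.

**Part (iii).** The set $U=\{|f_0|>\|f_0\|_\infty/2\}$ has positive mass. Choose $t$ with $\mathbb P(H_t>\epsilon)<P(U)/2$. Then there is a realization of the inputs and retained indices, with $x_t\in U$, given which $H_t\le\epsilon$ has probability above $1/2$.

Given this realization, $\mu_{D_{t-1}}(x_t)=\sum_ja_jy_j$ for a fixed vector $a$. The selection ignores the labels, so this variable is normal with mean $\sum_ja_jf_0(x_j)$ and variance $|a|^2$. By (2), it lies within $3\epsilon$ of $f_0(x_t)$ with probability above $1/2$. Its mean must then lie in that interval, and the bound on the normal density gives $|a|\le5\epsilon$. For small $\epsilon$,

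$$\tfrac14\|f_0\|_\infty\le\Big|\sum_ja_jf_0(x_j)\Big|\le5\epsilon\sqrt M\,\|f_0\|_\infty.\qquad∎$$

## Appendix D: Proof of Theorem 3

The polynomial pilot is always active, and every tail of the input sequence is almost surely dense. As in Appendix B, finiteness of (4) therefore implies strong $\epsilon$-consistency.

**Part (i).** Use the parameters (15), and a pilot with one cube and degree $n=\lceil4L(1/\epsilon)\rceil$. The $j$th derivative of $x\mapsto\kappa_x$ in a unit direction has squared norm $\bar\kappa\,l^{-2j}(2j-1)!!$. Taylor's theorem thus gives approximation error

$$\zeta\le BC^n/\sqrt{n!}=\epsilon^{2+o(1)}.$$

By Lemma 5, $\mathcal E_1\le CL(1/\epsilon)^p/\epsilon$ and $\mathcal E_2$ is polylogarithmic in $1/\epsilon$. So is $\epsilon M\log M$, while $u$, $q$ and $\eta/\epsilon$ are constants. The claim follows from (4).

**Part (ii).** Put $a_1=1+p/(2\nu)$, $a_2=2s/\beta-1$, $a=\max(a_1,a_2)$ and $\eta=\epsilon/(20b^2)$.

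Suppose first that $\beta<s$. Extend $f_0$ to a compactly supported $C^\beta$ function on $\mathbb R^p$ with comparable norm. Its $j$th Littlewood–Paley block is $O(2^{-j\beta})$ in both $L^\infty$ and $L^2$ (Triebel 1983, Section 2.5.12). Truncation at level $j$ therefore has uniform error $O(2^{-j\beta})$ and squared $H^s$ norm $O(2^{2j(s-\beta)})$. This produces $f$ with

$$\|f-f_0\|_\infty\le\eta,\qquad\|f\|^2\le C\epsilon^{1-a}.$$

If $\beta\ge s$, the same conclusion follows by using some $\beta'<s$ with $2s/\beta'-1\le a_1$.

By (7) and Lemma 4,

$$R\le C\left[(1+u)M^{-1/a_1}+\frac{\epsilon^{1-a}}{uM}\right].$$

Take $u=1$ if $a_2\le a_1$, and $u=\sqrt{\theta\log(1/\epsilon)}$ otherwise. In either case, $M=\lceil C'M_\epsilon\rceil$ with $C'$ large gives $R\le\epsilon/2$ for small $\epsilon$. The parameters are then admissible, and $q\ge\epsilon^{\theta/2+o(1)}$.

Use a pilot of degree $\lceil\beta\rceil-1$ on cubes whose side is a small multiple of $\epsilon^{1/\beta}$. Lemma 5 gives $\mathcal E_1\le C\epsilon^{-1-p/\beta}$ and $\mathcal E_2\le C\epsilon^{-p/\beta}\log(1/\epsilon)$. By (4),

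$$N_\epsilon\le C\epsilon^{-2-p/\beta}+\epsilon^{-\theta/2-o(1)}\big(M+\epsilon^{-1-p/\beta}\big)\le C\big(\epsilon^{-2-p/\beta}+\epsilon^{-\theta}M_\epsilon\big).$$

**Part (iii).** A rule with finite $N_\epsilon$ is $\epsilon$-consistent. Hence (13) and Lemma 4 give $M\ge c\epsilon^{-a_1}$.

For the other term, take $f_0(x)=12\epsilon\cos(\pi x^{(1)}/h)$, where $x^{(1)}$ is the first coordinate and $h=C_1\epsilon^{1/\beta}$. For a large constant $C_1$ this function lies in the Hölder ball. Fix an integer $r>2s$, and let $\Delta$ be the forward difference with step $h$ in the first coordinate. Then $\Delta^rf_0=(-2)^rf_0$.

The Matérn function $k$ is a Bessel potential of order $2s$ of a point mass, so it belongs to the Besov space $B^{2s}_{1,\infty}(\mathbb R^p)$. In terms of differences (Triebel 1983, Sections 2.3.8 and 2.5.12), this gives

$$\|\Delta^rk\|_{L^1(\mathbb R^p)}\le Ch^{2s}. \tag{16}$$

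Let $c_0>0$ be a small constant. Since $N_\epsilon\le\epsilon^{-A}$, some $t\le\lceil\epsilon^{-A}/c_0\rceil$ has $\mathbb P(H_t>\epsilon)\le c_0$. Write $D=D_{t-1}$ and $\mathcal B=\{x:H_D(x)>\epsilon\}$. By Markov's inequality and Gaussian tails, there is an outcome on which

$$\operatorname{Leb}(\mathcal B)\le4c_0/c_P,\qquad\max_{i<t}|y_i|\le C_A\sqrt{\log(1/\epsilon)}.$$

Fix this outcome. Consider the points $x$ with $|f_0(x)|\ge6\epsilon$ for which all $r+1$ points used by $\Delta^r$ lie in $\mathcal X\setminus\mathcal B$. Their measure is at least $2/3-o(1)-4(r+1)c_0/c_P$, which exceeds $1/2$ for small $c_0$ and $\epsilon$. At each of them, (2) gives $|\Delta^r\mu_D(x)|\ge2^r(6\epsilon-3\epsilon)$.

On the other hand, $\mu_D=\sum_j\alpha_jk(\cdot-x_j)$ with $|\boldsymbol\alpha|\le|\mathbf y_D|$ in Euclidean norm. So $\sum_j|\alpha_j|\le M\max_{i<t}|y_i|$, and (16) yields

$$\epsilon\le\|\Delta^r\mu_D\|_{L^1(\mathbb R^p)}\le C_A'\,h^{2s}M\sqrt{\log(1/\epsilon)}.$$

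Therefore $M\ge c_A\,\epsilon^{1-2s/\beta}/\sqrt{\log(1/\epsilon)}$. ∎
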